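\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the\\ Perception-Distortion Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Restoration algorithms that minimize distortion tend to produce images whose statistics are unnatural. Blau and Michaeli showed that changing the distortion measure cannot cure this: for a non-invertible degradation, no measure has minimizers that stably reproduce the distribution of the source. In this paper, we give a short elementary proof of their theorem. We plant one ambiguous observation of small probability, and note that an optimal estimator may answer it with a single image. This replaces the two lemmas of the original proof, and shows that the non-invertibility assumption can be dropped. A second short argument gives the conclusion for non-invertible degradations when the only perturbations allowed are slight reweightings of the observations. We also prove the companion theorem, that the perception-distortion function is non-increasing and convex, by a condensed form of the standard argument.
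\end{abstract}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{A}{restored} image can be judged by how close it is to the original, or by how natural it looks. Experience with denoising and super-resolution suggests that the two criteria pull in different directions. Blau and Michaeli \cite{blau} turned this experience into a theory, known as the perception-distortion tradeoff, which applies to every distortion measure.

Their main result has two parts.\footnote{Theorem numbers refer to the extended version of \cite{blau} in which stability is defined by a total-variation ball. Other versions are numbered differently.} The first is an \emph{impossibility theorem} \cite[Thm.~1]{blau}: minimizing a distortion measure cannot reproduce the distribution of natural images throughout a neighborhood of a non-invertible problem. The second is a \emph{shape theorem} \cite[Thm.~2]{blau}: the best attainable perceptual index is a non-increasing convex function of the permitted distortion. The shape theorem carries the name of the tradeoff, but its conclusion is also met by the zero function. It is the impossibility theorem that asserts a conflict between the two criteria, and it has the more involved proof.

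In this paper, we prove both parts in full generality and from the definitions. Our contribution is the proof of the impossibility theorem, which we reduce to what happens at \emph{one observation}. There, the source takes at least two values while an optimal estimate need only take one. For the shape theorem we remove some steps from the original proof, but the idea remains the textbook one, and we do not claim to improve on it.

\section{Distortion and perceptual quality}\label{sec:related}

We first recall the existing arguments and identify what we take from them.

\subsection{Distribution preservation}
The proof of the impossibility theorem in \cite{blau} revolves around uniqueness. One lemma varies the distribution of the observations in all directions, and deduces that posterior sampling would have to be the only optimal estimator. A second lemma uses a support condition on the posterior to build two different optimal estimators, which gives a contradiction. Flamich et al.\ \cite[App.~B]{flamich} generalize the theorem in a study of machine translation, following the same two steps. We are not aware of a simpler earlier proof.

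From \cite{blau} we borrow the observation that reweighting the observations does not affect optimality. We also use two classical ideas from Bayesian statistics: randomization does not help to minimize an expected loss \cite{ferguson}, and selection based on the data leaves the posterior unchanged \cite{dawid}. The instances we need are verified in the proofs.

\subsection{The perception-distortion function}
The proof of the shape theorem in \cite{blau} mixes two estimators, as in rate-distortion theory \cite{cover}. Later works describe the curve more precisely in special cases, including the square error with the Wasserstein-2 distance \cite{freirich21} and finite alphabets \cite{freirich24}. Extensions to compression are surveyed in \cite{chen}.

\section{Problem formulation}\label{sec:problem}

An image $X\in\mathcal{X}$ and its degraded version $Y\in\mathcal{Y}$ have a joint distribution $p=p_{X,Y}$. Here $\mathcal{X}$ and $\mathcal{Y}$ are any measurable spaces in which single points are measurable, such as Euclidean spaces or finite alphabets. An \emph{estimator} is a conditional distribution $K=p_{\hat X|Y}$. Together with $p$, it gives $(X,Y,\hat X)$ the distribution
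\begin{equation}\label{eq:joint}
p(dx,dy)\,K(d\hat x|y).
\end{equation}
A \emph{distortion measure} is any measurable function $\Delta(x,\hat x)\ge0$, and the mean distortion is
\begin{equation}\label{eq:dist}
\Dist_p(K)=\E_p[\Delta(X,\hat X)]\in[0,\infty].
\end{equation}
We call $K$ \emph{optimal at $p$} if it minimizes \eqref{eq:dist}. Notice that \eqref{eq:joint} is linear in $p$ for fixed $K$, and linear in $K$ for fixed $p$. The same is therefore true of the mean distortion and of the distributions of $X$ and $\hat X$. Linearity in $p$ will give the impossibility theorem, and linearity in $K$ the shape theorem.

The degradation is \emph{non-invertible} if no estimator achieves $\hat X=X$ almost surely.\footnote{This is implied by the formal condition in \cite{blau}, which requires $p_{X|Y}(x|y)>0$ on a product $\mathcal{S}_x\times\mathcal{S}_y$, with more than one point in $\mathcal{S}_x$ and $\PP(Y\in\mathcal{S}_y)>0$. Indeed, if $\hat X=X$ almost surely, then $X$ is independent of itself given $Y$, so almost every posterior is a point mass.} Perceptual quality is perfect when $p_{\hat X}=p_X$, which leads to the following notion from \cite{blau}.

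\begin{definition}\label{def:preserving}
A distortion measure is \emph{distribution preserving} at $p$ if optimal estimators exist at $p$, and each of them gives $\hat X$ the distribution of $X$.
\end{definition}

The wording in \cite{blau} refers to ``the'' minimizer, and the proof there applies the requirement to all minimizers, as we do. Requiring it of just one would make the theorem false, since $\Delta\equiv0$ is allowed and makes an independent draw from $p_X$ optimal.

\subsection{The square-error and $0-1$ distortions}
Suppose that an observation $y_0$ has two explanations, the images $a$ and $b$, with posterior probabilities $\frac23$ and $\frac13$. For the square error, the optimal answer to $y_0$ is the blend $\frac23a+\frac13b$. For the $0-1$ distortion it is $a$. The first answer is blurry and the second is sharp, but they share a defect: given $Y=y_0$, the estimate is constant and the source is not.

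This mismatch might be canceled by opposite mismatches at other observations. However, if $y_0$ is made slightly more frequent, the optimal answers stay the same and the cancellation is lost.

\subsection{Arbitrary distortion measures}
The reasoning above hardly depends on the distortion measure. To state the result, we recall the notion of stability from \cite{blau}.

\begin{definition}\label{def:stable}
A distortion measure is \emph{stably distribution preserving} at $p$ if it is distribution preserving throughout some total-variation (TV) ball of positive radius centered at $p$.
\end{definition}

Every such ball contains a problem with an ambiguous observation of positive probability, because we can plant one. This yields the following (see proof in Appendix~\ref{ap:main}).

\begin{theorem}\label{thm:main}
If $\mathcal{X}$ has at least two points, then no distortion measure is stably distribution preserving at any $p_{X,Y}$.
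\end{theorem}

A non-invertible degradation requires at least two images, so Theorem~\ref{thm:main} contains \cite[Thm.~1]{blau}. Its proof conditions on a single event of positive probability and changes the estimator at a single point. It does not have to identify the optimal estimator or decide whether it is unique, and it involves no posterior densities or supports.

\subsection{Perturbations that keep the posterior}
Planting an observation may change the posterior $p_{X|Y}$. Definition~\ref{def:stable} permits this, but the perturbations used in \cite{blau} change only $p_Y$. One may thus ask whether a short proof is still available under that restriction. It is, even if no new observations may be introduced (see proof in Appendix~\ref{ap:mild}).

\begin{proposition}\label{prop:mild}
Let $\mathcal{X}$ be a Borel subset of $\mathbb{R}^n$, let $p$ be non-invertible, and let $0<\varepsilon<1$. For every distortion measure $\Delta$ there is a measurable $m:\mathcal{Y}\to[1-\varepsilon,1]$ such that $\Delta$ is not distribution preserving at
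\begin{equation}\label{eq:reweight}
\tilde p(dx,dy)=\frac{m(y)}{c}\,p(dx,dy),\qquad c=\E_p[m(Y)].
\end{equation}
\end{proposition}

Such a $\tilde p$ has the same posterior and the same null sets as $p$. It is within TV distance $\varepsilon$ of $p$, since $\tilde p\ge(1-\varepsilon)p$. Here non-invertibility cannot be dropped: when $Y=X$, the square error is distribution preserving at every $\tilde p$ of this form. Proposition~\ref{prop:mild} is a complement, and is not used in the proof of either theorem.

\section{The perception-distortion tradeoff}\label{sec:tradeoff}

We now fix $p$ and turn to estimators that need not be optimal. Their perceptual index is $d(p_X,p_{\hat X})$, where $d$ is a divergence with values in $[0,\infty]$.

\begin{definition}
The \emph{perception-distortion function} is
\begin{equation}\label{eq:PD}
P(D)=\inf\{\,d(p_X,p_{\hat X}) : \Dist_p(K)\le D\,\},
\end{equation}
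where $K$ ranges over all estimators and $\inf\emptyset=\infty$.
\end{definition}

This is the function of \cite{blau}, written with an infimum so that attainment need not be assumed. Its shape is given by \cite[Thm.~2]{blau}, which we restate (see proof in Appendix~\ref{ap:shape}).

\begin{theorem}[The perception-distortion tradeoff]\label{thm:shape}
For every distortion measure, $P(D)$ is
\begin{enumerate}
\item non-increasing;
\item convex, provided that $d$ is convex in its second argument.
\end{enumerate}
\end{theorem}

\subsection{Connection to convex optimization}
Theorem~\ref{thm:shape} is an instance of the fact that the value of a convex program is convex in the constraint level \cite[Sec.~5.6.1]{boyd}, and Appendix~\ref{ap:shape} is the usual proof of that fact. Compared with \cite{blau}, it avoids choosing minimizers, passing through an intermediate distortion level, and conditioning on $Y$.

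\section{Conclusion}
One ambiguous observation is enough to prevent any distortion measure from being stably distribution preserving. An optimal estimator may answer it with a single image, and the resulting mismatch cannot be canceled at two different frequencies of that observation. Since such an observation can be added to any problem by an arbitrarily small change, non-invertibility matters only when the perturbations are restricted.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
Suppose that $\Delta$ is distribution preserving throughout a TV ball around $p_0$. Fix $y_0\in\mathcal{Y}$ and two images $a\ne b$, and put
\begin{align*}
p&=(1-t)\,p_0+\tfrac t2\big(\delta_{(a,y_0)}+\delta_{(b,y_0)}\big),\\
q&=p(\,\cdot\,|\,Y=y_0),\\
\tilde p&=(1-t)\,p+t\,q.
\end{align*}
Both $p$ and $\tilde p$ are within $2t$ of $p_0$, so we can fix $t\in(0,1)$ for which they lie in the ball. Under $p$, and also under $q$, the image $X$ takes each of the values $a,b$ with positive probability.

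Let $K$ be optimal at $p$. Its distortion is finite, for otherwise a constant estimator would be optimal too, although $X$ is not constant. With $f(z)=\E_q[\Delta(X,z)]$, we have
\begin{align}\label{eq:split}
\Dist_p(K)={}&\E_p\big[\Delta(X,\hat X)\,\one_{\{Y\ne y_0\}}\big]\nonumber\\
&+p(Y=y_0)\int f(z)\,K(dz|y_0).
\end{align}
The first term does not involve $K(\cdot|y_0)$. Choose $z_0$ with $f(z_0)$ no larger than the average $\int f(z)K(dz|y_0)$, and reset $K(\cdot|y_0)=\delta_{z_0}$. Then $K$ is still optimal at $p$. Moreover $z_0$ minimizes $f$, since a better point would lower \eqref{eq:split}. Thus $K$ is optimal at $q$ as well, and hence at $\tilde p$, because $\Dist_{\tilde p}=(1-t)\Dist_p+t\Dist_q$.

For this $K$, the difference between the distributions of $X$ and $\hat X$ therefore vanishes under both $p$ and $\tilde p$. By linearity it vanishes under $q$. But under $q$, the estimate $\hat X$ is the constant $z_0$, while $X$ is not constant. This is a contradiction. \hfill$\square$

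\section{Proof of Proposition \ref{prop:mild}}\label{ap:mild}
Suppose that $\Delta$ is distribution preserving at every $\tilde p$ of the form \eqref{eq:reweight}, including $p$ itself. Let $K$ be optimal at $p$, and let $\PP$ and $\E$ refer to the pair $(p,K)$. Again $\Dist_p(K)<\infty$, since otherwise a constant estimator would be optimal, and $X$ would equal that constant almost surely.

Fix a Borel set $A\subseteq\mathcal{X}$. The idea is to discard a trial with probability $\varepsilon$ whenever its \emph{output} falls in $A$. Accordingly, take $m(y)=1-\varepsilon K(A|y)$ in \eqref{eq:reweight}, and define the estimator
\begin{equation*}
\tilde K(dz|y)=\frac{1-\varepsilon\one_A(z)}{m(y)}\,K(dz|y).
\end{equation*}
For any estimator $L$, the formula
\begin{equation*}
L'(dz|y)=\varepsilon\one_A(z)\,K(dz|y)+m(y)\,L(dz|y)
\end{equation*}
defines another estimator, and
\begin{equation*}
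\Dist_p(L')=\varepsilon\,\E\big[\Delta(X,\hat X)\one_A(\hat X)\big]+c\,\Dist_{\tilde p}(L).
\end{equation*}
The first term on the right is finite and does not depend on $L$. The choice $L=\tilde K$ gives $L'=K$, which minimizes the left side. Hence $\tilde K$ is optimal at $\tilde p$.

Passing from $(p,K)$ to $(\tilde p,\tilde K)$ multiplies \eqref{eq:joint} by $(1-\varepsilon\one_A(\hat x))/c$. Preservation at $\tilde p$, applied to the complement of $A$, thus reads
\begin{equation*}
\PP(X\notin A)-\varepsilon\,\PP(X\notin A,\ \hat X\in A)=\PP(\hat X\notin A).
\end{equation*}
Preservation at $p$ gives $\PP(X\notin A)=\PP(\hat X\notin A)$, so $\PP(X\notin A,\hat X\in A)=0$. Now let $A$ run through the balls with rational center and radius, intersected with $\mathcal{X}$. The resulting countably many null events cover $\{X\ne\hat X\}$. Thus $\hat X=X$ almost surely, contradicting non-invertibility. \hfill$\square$

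\section{Proof of Theorem \ref{thm:shape}}\label{ap:shape}
Raising $D$ can only enlarge the set in \eqref{eq:PD}, so $P$ is non-increasing.

For convexity, fix $\lambda\in(0,1)$. For $i=1,2$, let $K_i$ be any estimator with $\Dist_p(K_i)\le D_i$, and let $\nu_i$ be its output distribution. (If there is none, then $P(D_i)=\infty$ and there is nothing to prove.) Since \eqref{eq:joint} is linear in $K$, the estimator $\lambda K_1+(1-\lambda)K_2$ has distortion at most $\lambda D_1+(1-\lambda)D_2$ and output distribution $\lambda\nu_1+(1-\lambda)\nu_2$. Therefore
\begin{align*}
P(\lambda D_1+(1-\lambda)D_2)
&\le d(p_X,\lambda\nu_1+(1-\lambda)\nu_2)\\
&\le\lambda\,d(p_X,\nu_1)+(1-\lambda)\,d(p_X,\nu_2).
\end{align*}
Taking the infimum over $K_1$ and $K_2$ turns the right side into $\lambda P(D_1)+(1-\lambda)P(D_2)$. \hfill$\square$

\end{document}
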